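\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\p{\partial}
\def\d{\delta}
\def\l{\langle}
\def\r{\rangle}
\def\la{\lambda}
\def\ep{\varepsilon}
\def\V{\mathcal V}
\def\W{\mathcal W}
\def\X{\mathcal X}
\def\Y{\mathcal Y}
\def\Z{\mathcal Z}
\def\H{\mathcal H}
\def\C{\mathcal C}
\def\B{\mathcal B}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\gr}{graph}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title[Order optimality of proximal ADMM]
{Order optimal convergence rates of the proximal alternating direction method of multipliers for linear inverse problems}
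\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the proximal alternating direction method of multipliers (ADMM) as a regularization method for linear inverse problems with a strongly convex penalty and a convex constraint. Under the benchmark source condition, Jin proved the rate $O(\d^{1/4})$ for the last iterate in terms of the noise level $\d$, and asked whether the optimal rate $O(\d^{1/2})$ holds. We prove that it does, with the same hypotheses and the same stopping index. We then show, without any source condition, that a discrepancy principle attains up to a constant the best balance between the exact data error after $k$ steps and $k\d^2$. This yields the sharp rate $o(\d^{1/2})$ under the benchmark condition, and faster rates whenever the exact data iteration converges faster. Under a constraint qualification, we also show that variational source conditions are necessary and sufficient for H\"older rates below the benchmark, measured by the Bregman distance and the residual.
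\end{abstract}

\maketitle

\section{\bf Introduction}

The alternating direction method of multipliers (ADMM), which goes back to \cite{GM1976,GM1975}, replaces a constrained convex problem by a sequence of simpler ones, each involving only one part of the objective. Jiao, Jin, Lu and Wang \cite{JJLW2016,JJLW2017} showed that it can be applied directly to an ill-posed problem, with the number of iterations acting as the regularization parameter. The purpose of this paper is to determine the accuracy of the resulting method.

Let $\X$, $\Y$, $\H$ be real Hilbert spaces, $A:\X\to\H$ a bounded linear operator, $L$ a closed linear operator from $\X$ to $\Y$, $\C\subset\X$ a closed convex set, and $f:\Y\to(-\infty,\infty]$ a strongly convex function. We seek the solution $x^\dag$ of
\begin{align}\label{ip}
\min\{f(Lx):\ Ax=b,\ x\in\C\cap\dom(L)\}
\end{align}
from data $b^\d$ with $\|b^\d-b\|\le\d$. Fix $\rho_1,\rho_2,\rho_3>0$ and a bounded self-adjoint operator $Q\succeq0$ on $\X$, and put
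\begin{align*}
\mathscr L(z,y,x,\la,\mu,\nu)&:=f(y)+\iota_\C(x)+\l\la,Az-b^\d\r+\l\mu,Lz-y\r+\l\nu,z-x\r\\
&\quad+\frac{\rho_1}2\|Az-b^\d\|^2+\frac{\rho_2}2\|Lz-y\|^2+\frac{\rho_3}2\|z-x\|^2,
\end{align*}
where $\iota_\C$ is the indicator function of $\C$. The proximal ADMM of \cite{JJLW2017} is
\begin{align}\label{padmm}
\begin{split}
z^{k+1}&=\arg\min_{z\in\dom(L)}\Big\{\mathscr L(z,y^k,x^k,\la^k,\mu^k,\nu^k)+\frac12\|z-z^k\|_Q^2\Big\},\\
(y^{k+1},x^{k+1})&=\arg\min_{y\in\Y,\,x\in\X}\mathscr L(z^{k+1},y,x,\la^k,\mu^k,\nu^k),\\
\la^{k+1}&=\la^k+\rho_1(Az^{k+1}-b^\d),\\
\mu^{k+1}&=\mu^k+\rho_2(Lz^{k+1}-y^{k+1}),\\
\nu^{k+1}&=\nu^k+\rho_3(z^{k+1}-x^{k+1}).
\end{split}
\end{align}
One step consists of a linear problem, a proximal step for $f$ and a projection onto $\C$.

The regularization property of (\ref{padmm}) was established in \cite{JJLW2016,JJLW2017} without rates. Jin \cite[Theorem 3.2]{Jin2023} considered the benchmark source condition
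\begin{align}\label{sc}
\begin{split}
&A^*\la^\dag+L^*\mu^\dag+\nu^\dag=0\quad\mbox{for some}\\
&\la^\dag\in\H,\quad \mu^\dag\in\p f(Lx^\dag)\cap\dom(L^*),\quad \nu^\dag\in\p\iota_\C(x^\dag),
\end{split}
\end{align}
and proved $\|x^k-x^\dag\|=O(\d^{1/4})$ for $k\sim\d^{-1}$. The computations in \cite{Jin2023} point to the optimal order $O(\d^{1/2})$, and its proof is posed there as an open problem. We are not aware of a later improvement.

The optimal order is known for several other methods, including Tikhonov regularization \cite{BO2004}, the augmented Lagrangian method \cite{FG2012,FLR2011,FS2010}, and the dual gradient method and flow \cite{Jin2022,JW2022}. Applied to (\ref{ip}), all of these require the minimization of functionals containing $f\circ L+\iota_\C$, which is what (\ref{padmm}) is designed to avoid. For primal-dual splitting with constant steps, the noisy data estimates in \cite{MBR2026,MMRV2022} concern averaged iterates; \cite{MBR2026} also treats an accelerated scheme with varying steps. For exact data, non-ergodic rates of ADMM with a strongly convex block can be found in \cite{DY2017,ZAK2022}. In (\ref{padmm}), however, the two blocks have the objectives $0$ and $f(y)+\iota_\C(x)$, and in general neither is strongly convex.

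Our first result, Theorem \ref{thm:A}, solves the open problem. Under (\ref{sc}), for all choices of $\rho_1,\rho_2,\rho_3$ and $Q$,
$$
\|x^k-x^\dag\|^2=O\big(k^{-1}+k\d^2\big).
$$

Our second result, Theorem \ref{thm:B}, needs no source condition. Let $e_k$ be the sum of the Bregman distance to the solution and the squared residual at step $k$; see (\ref{DE}) below. It dominates $\|x^k-x^\dag\|^2$ up to a constant factor and a term of order $\d^2$. Let $\hat e_k$ be the same quantity for exact data. If $k_\d$ is chosen by a discrepancy principle with any threshold $\tau>1$, then
\begin{align}\label{intro:or}
C^{-1}\min_{k\ge1}\{\hat e_k+k\d^2\}\le e_{k_\d}+k_\d\d^2\le C\min_{k\ge1}\{\hat e_k+k\d^2\},
\end{align}
where $C$ is independent of the solution, the noise and the initial guess. The upper bound is a nonlinear counterpart of the quasi-optimality estimates of the linear theory \cite{RH2007}. Under (\ref{sc}) it gives $\|x^{k_\d}-x^\dag\|=o(\d^{1/2})$, which cannot be improved. It also shows that the method does not saturate.

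Our third result, Theorem \ref{thm:C}, concerns solutions which are less regular than (\ref{sc}) requires. Under a constraint qualification and for $0<q<1$, we prove that the worst case rate $e_k=O(\d^q)$ can be attained by some stopping rule if and only if
$$
f(Lx^\dag)-f(Lx)\le\kappa\|Ax-b\|^q\quad\mbox{for all }x\in\C\cap\dom(L)
$$
with some $\kappa>0$, and that the discrepancy principle then attains it. Variational source conditions originate in \cite{HKPS2007}; for the form used here see \cite{F2018,HKM2019}. Converse theorems are known for linear methods \cite{HW2017,N1997} and for convex Tikhonov regularization \cite{F2018}.

The proofs start from known ingredients. The monotonicity of the residual is due to \cite{HY2015,JJLW2017,Jin2023}. The square summability of the primal increments and a three-point identity for the Bregman distance were used in \cite[Lemmas 2.4 and 2.5]{JJLW2016} to prove convergence in the absence of $\C$ and $Q$. Comparison with approximate dual solutions is used in \cite{FG2012,Jin2022}. The main new estimate is Proposition \ref{prop:mono}, which gives $e_n\le C(e_m+n\d^2)$ for all $n\ge m$. It converts bounds on the mean error into bounds of the same order on the last error. We obtain (\ref{intro:or}) by using a multiplier of the exact data iteration as an approximate dual solution, and the converse theorem by running the method on data produced by the residual method. These arguments apply to every two-block proximal ADMM with a strongly convex augmented Lagrangian. We present them in that generality in Section \ref{sect2} and return to (\ref{padmm}) in Section \ref{sect3}.

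We use the following notation. For a bounded self-adjoint operator $P\succeq0$ we write $\|u\|_P^2=\l u,Pu\r$. A function $F$ is strongly convex with modulus $\sigma>0$ if $F-\sigma\|\cdot\|^2$ is convex. The subdifferential of $F$ is denoted by $\p F$. For any sequence, $\Delta u^k:=u^k-u^{k-1}$. Finally, $k\sim t$ means that $k/t$ stays between two positive constants.

\section{\bf Proximal ADMM for convex optimization problems with perturbed data}\label{sect2}

We consider the problem
\begin{align}\label{prob}
\min\{H(p):\ Mp=c\},
\end{align}
where $p=(v,w)$, $H(p):=g(v)+h(w)$ and $Mp:=Kv+Bw$. Given $c^\ep$ with $\|c^\ep-c\|\le\ep$, where $\ep\ge0$, and an arbitrary initial guess $u^0=(v^0,w^0,\zeta^0)$, the proximal ADMM is
\begin{align}\label{alg}
\begin{split}
v^{k+1}&=\arg\min_v\Big\{g(v)+\l\zeta^k,Kv\r+\tfrac12\|Kv+Bw^k-c^\ep\|^2+\tfrac12\|v-v^k\|_{P_1}^2\Big\},\\
w^{k+1}&=\arg\min_w\Big\{h(w)+\l\zeta^k,Bw\r+\tfrac12\|Kv^{k+1}+Bw-c^\ep\|^2+\tfrac12\|w-w^k\|_{P_2}^2\Big\},\\
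\zeta^{k+1}&=\zeta^k+Kv^{k+1}+Bw^{k+1}-c^\ep.
\end{split}
\end{align}
Any other penalty parameter can be reduced to $1$ by scaling the constraint. The following assumption is in force throughout this section.

\begin{assumption}\label{ass1}
$K:\V\to\Z$ and $B:\W\to\Z$ are bounded linear operators between real Hilbert spaces, and $P_1,P_2\succeq0$ are bounded and self-adjoint. The functions $g$ and $h$ are proper, convex and lower semi-continuous, and $c\in M(\dom H)$. The function $H+\frac12\|M\cdot\|^2$ is strongly convex on $\V\times\W$ with modulus $\sigma>0$.
\end{assumption}

By strong convexity, the subproblems in (\ref{alg}) are uniquely solvable and (\ref{prob}) has a unique solution $p^\dag$. We put $H_*:=H(p^\dag)$. A pair $(p,\zeta)$ with $-M^*\zeta\in\p H(p)$ is called a KKT point for the data $Mp$. We do not assume that a KKT point exists for $c$, nor that the constraint $Mp=c^\ep$ can be satisfied.

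The letter $C$ denotes constants which depend only on $\sigma$, on upper bounds for the norms of $K$, $B$, $P_1$, $P_2$, and on the threshold $\tau$ once it has been introduced. Constants denoted by $C'$, and those implied by $O(\cdot)$, may also depend on the exact problem and on $u^0$. No constant depends on $\ep$, $c^\ep$ or the iteration index.

For $\xi\in\p H(p)$ let $D_\xi(p',p):=H(p')-H(p)-\l\xi,p'-p\r\ge0$ be the Bregman distance. Assumption \ref{ass1} gives
\begin{align}
\sigma\|p'-p\|^2&\le D_\xi(p',p)+\tfrac12\|M(p'-p)\|^2,\label{sc1}\\
2\sigma\|p'-p\|^2&\le\l\xi'-\xi,p'-p\r+\|M(p'-p)\|^2\quad\mbox{if }\xi'\in\p H(p').\label{sc2}
\end{align}
For $p=(v,w)$ and $u=(p,\zeta)$ define
$$
Sp:=(P_1v,(P_2+B^*B)w),\quad Np:=(P_1v-K^*Bw,P_2w),\quad Gu:=(Sp,\zeta).
$$
Then $\|Bw\|\le\|p\|_S\le C\|p\|$ and $\|Np\|\le C\|p\|_S$. With $p^k=(v^k,w^k)$ and $u^k=(p^k,\zeta^k)$, the optimality conditions for (\ref{alg}) read, for $k\ge1$,
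\begin{align}\label{opt}
\xi^k:=-M^*\zeta^k-N\Delta p^k\in\p H(p^k),\qquad r^k:=\Delta\zeta^k=Mp^k-c^\ep.
\end{align}
We measure the error at step $k\ge1$ by
$$
e_k:=D_k+E_k,\qquad D_k:=D_{\xi^k}(p^\dag,p^k),\qquad E_k:=\|\Delta u^k\|_G^2=\|\Delta p^k\|_S^2+\|r^k\|^2.
$$
Since $\|Mp^k-c\|\le\|r^k\|+\ep$, it follows from (\ref{sc1}) that
\begin{align}\label{norm}
\sigma\|p^k-p^\dag\|^2\le e_k+\ep^2.
\end{align}

We begin with an algebraic form of the standard energy inequality for ADMM; compare \cite[Proposition 2.1]{Jin2023}.

\begin{lemma}\label{lem:alg}
Let $u=(p,\zeta)$ and $u_+=(p_+,\zeta_+)$, where $p=(v,w)$ and $p_+=(v_+,w_+)$. If $\xi=-M^*\zeta_+-N(p_+-p)$ and $\zeta_+-\zeta=Mp_+-d$, then
$$
\|u_+\|_G^2+2\l\xi,p_+\r+\|Kv_++Bw\|^2\le(\|u\|_G+\|d\|)^2.
$$
\end{lemma}

\begin{proof}
Write $\Delta u=u_+-u$, and similarly for the components. Put $t:=\Delta\zeta-B\Delta w=Kv_++Bw-d$. Then $\zeta+t=\zeta_+-B\Delta w$ and $\xi=-M^*(\zeta+t)-S\Delta p$. Using $Mp_+=\Delta\zeta+d$ we obtain
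\begin{align*}
2\l\xi,p_+\r&=-2\l u_+,G\Delta u\r+2\l B\Delta w,\Delta\zeta\r-2\l\zeta+t,d\r\\
&=\|u\|_G^2-\|u_+\|_G^2-\|\Delta v\|_{P_1}^2-\|\Delta w\|_{P_2}^2-\|t\|^2-2\l\zeta+t,d\r.
\end{align*}
The claim follows from $\|t\|^2+2\l t,d\r=\|Kv_++Bw\|^2-\|d\|^2$ and $\|\zeta\|\le\|u\|_G$.
\end{proof}

A hat will indicate the iteration with the exact data $c$ and the same initial guess $u^0$. Applying Lemma \ref{lem:alg} to the difference of the two iterations and using the monotonicity of $\p H$, we find
\begin{align}\label{stab}
\|u^k-\hat u^k\|_G\le k\ep.
\end{align}
In the same way, with $d=0$,
\begin{align}\label{fejer}
\|u^{k+1}-\bar u\|_G\le\|u^k-\bar u\|_G\quad\mbox{if $\bar u$ is a KKT point for the data $c^\ep$}.
\end{align}
The next lemma bounds all later primal increments by the current residual.

\begin{lemma}\label{lem:tail}
The sequence $\{E_k\}$ is non-increasing, and for every $m\ge1$,
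$$
\sum_{k>m}\big(\|\Delta p^k\|^2+\l\Delta\xi^k,\Delta p^k\r\big)\le CE_m.
$$
\end{lemma}

\begin{proof}
Write $\xi^k=(\xi_1^k,\xi_2^k)\in\p g(v^k)\times\p h(w^k)$. For $k\ge2$ the numbers $\alpha_k:=\l\Delta\xi_1^k,\Delta v^k\r$ and $\beta_k:=\l\Delta\xi_2^k,\Delta w^k\r$ are nonnegative. Lemma \ref{lem:alg} with $u=\Delta u^k$, $u_+=\Delta u^{k+1}$, $\xi=\Delta\xi^{k+1}$ and $d=0$ gives
\begin{align}\label{dec}
2(\alpha_{k+1}+\beta_{k+1})+\|K\Delta v^{k+1}+B\Delta w^k\|^2\le E_k-E_{k+1},\quad k\ge1.
\end{align}
Hence $\{E_k\}$ is non-increasing and $\sum_{k>m}(\alpha_k+\beta_k)\le E_m/2$.

Since $H$ is separable, $(\xi_1^{k+1},\xi_2^k)\in\p H(v^{k+1},w^k)$ for $k\ge1$. For $k\ge2$ we may therefore apply (\ref{sc2}) to the points $(v^{k+1},w^k)$ and $(v^k,w^{k-1})$, which yields
$$
2\sigma\big(\|\Delta v^{k+1}\|^2+\|\Delta w^k\|^2\big)\le\alpha_{k+1}+\beta_k+\|K\Delta v^{k+1}+B\Delta w^k\|^2.
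$$
By (\ref{dec}), the sum of the right hand sides over $k>m$ is at most $E_m$. The only term not yet covered is $\|\Delta v^{m+1}\|^2$. For this term, (\ref{sc2}) gives
$$
2\sigma\|\Delta p^{m+1}\|^2\le\alpha_{m+1}+\beta_{m+1}+\|r^{m+1}-r^m\|^2\le5E_m. \qedhere
$$
\end{proof}

To compare the errors at different steps we use the corrected Bregman distance
$$
W_k:=D_k+\l N\Delta p^k,p^k-p^\dag\r.
$$
By (\ref{norm}) and Young's inequality,
\begin{align}\label{WD}
|W_k-D_k|\le CE_k^{1/2}(D_k+E_k+\ep^2)^{1/2}\le\tfrac12D_k+C(E_k+\ep^2).
\end{align}

\begin{proposition}\label{prop:mono}
For all $1\le m\le n$ there hold
\begin{align}
D_n+2\sum_{k=m+1}^n\big(E_k-\ep E_k^{1/2}\big)&\le C(e_m+\ep^2),\label{m1}\\
e_n+(n-m)E_n&\le C(e_m+n\ep^2),\label{m2}\\
e_m&\le C\big(e_n+nE_m+n\ep^2\big).\label{m3}
\end{align}
\end{proposition}

\begin{proof}
Let $k\ge2$. The definition of the Bregman distance gives
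$$
D_k-D_{k-1}=\l\Delta\xi^k,p^k-p^\dag\r-D_{\xi^{k-1}}(p^k,p^{k-1}).
$$
By (\ref{opt}) we have $\Delta\xi^k=-M^*r^k-N\Delta p^k+N\Delta p^{k-1}$ and $M(p^k-p^\dag)=r^k+c^\ep-c$. Inserting these relations and using $\|r^k\|^2=E_k-\|\Delta p^k\|_S^2$, we obtain
\begin{align*}
&W_k-W_{k-1}+E_k+\l r^k,c^\ep-c\r\\
&\qquad=\|\Delta p^k\|_S^2+\l N\Delta p^{k-1},\Delta p^k\r-D_{\xi^{k-1}}(p^k,p^{k-1}).
\end{align*}
Since $0\le D_{\xi^{k-1}}(p^k,p^{k-1})\le\l\Delta\xi^k,\Delta p^k\r$, the absolute value of the right hand side is at most
$$
C\big(\|\Delta p^{k-1}\|_S^2+\|\Delta p^k\|^2\big)+\l\Delta\xi^k,\Delta p^k\r.
$$
We sum over $m<k\le n$. Lemma \ref{lem:tail} and $\|\Delta p^m\|_S^2\le E_m$ show that
\begin{align}\label{energy}
|W_n-W_m+T|\le CE_m,\qquad T:=\sum_{k=m+1}^n\big(E_k+\l r^k,c^\ep-c\r\big).
\end{align}
Together with (\ref{WD}) and $E_n\le E_m$, this gives
$$
\tfrac12D_n+T\le\tfrac32D_m+C(E_m+\ep^2),\qquad \tfrac12D_m\le\tfrac32D_n+T+C(E_m+\ep^2).
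$$
As $|\l r^k,c^\ep-c\r|\le\ep E_k^{1/2}$, the first inequality implies (\ref{m1}). The second implies (\ref{m3}), because $T\le2n(E_m+\ep^2)$. Finally, (\ref{m2}) follows from (\ref{m1}), from $E_n\le E_m$, and from $2(E_k-\ep E_k^{1/2})\ge E_k-\ep^2\ge E_n-\ep^2$ for $k\le n$.
\end{proof}

The quality of a multiplier $\zeta\in\Z$ will be measured by the augmented duality gap
\begin{align}\label{gap}
\gamma(\zeta):=\sup_p\Big\{H_*-H(p)-\l\zeta,Mp-c\r-\tfrac18\|Mp-c\|^2\Big\}.
\end{align}
Taking $p=p^\dag$ shows that $\gamma\ge0$. If $(p^\dag,\zeta)$ is a KKT point, then $\gamma(\zeta)=0$.

\begin{theorem}\label{thm:last}
Let $\zeta\in\Z$ and $a:=\|u^0-(p^\dag,\zeta)\|_G$. Then for all $n\ge1$,
\begin{align}\label{last}
e_n+nE_n+\frac1n\sum_{k=1}^ne_k\le C\Big(\gamma(\zeta)+\frac{a^2}n+n\ep^2\Big).
\end{align}
\end{theorem}

\begin{proof}
Put $\bar u:=(p^\dag,\zeta)$, $a_k:=\|u^k-\bar u\|_G$ and $\gamma:=\gamma(\zeta)$. By the definitions of $D_k$ and $\gamma$,
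$$
\l\xi^k+M^*\zeta,p^k-p^\dag\r\ge D_k-\gamma-\tfrac18\|Mp^k-c\|^2.
$$
Lemma \ref{lem:alg} with $u=u^{k-1}-\bar u$, $u_+=u^k-\bar u$, $\xi=\xi^k+M^*\zeta$ and $d=c^\ep-c$ therefore gives
\begin{align}\label{step}
a_k^2+2D_k+\|Mp^k-c-B\Delta w^k\|^2\le(a_{k-1}+\ep)^2+2\gamma+\tfrac14\|Mp^k-c\|^2.
\end{align}

We first take $k=1$. Since $\|r^1\|\le E_1^{1/2}\le a+a_1$, the last term in (\ref{step}) is at most $\frac12a_1^2+\frac12(a+\ep)^2$. Hence $a_1^2\le3(a+\ep)^2+4\gamma$, and Lemma \ref{lem:tail} yields
\begin{align}\label{first}
\sum_{k\ge1}\|\Delta p^k\|_S^2\le CE_1\le C(a^2+\gamma+\ep^2).
\end{align}

For general $k$ we use $\|Mp^k-c-B\Delta w^k\|^2\ge\frac12\|Mp^k-c\|^2-\|\Delta p^k\|_S^2$ and Young's inequality in (\ref{step}) to get
$$
a_k^2+2D_k+\tfrac14\|Mp^k-c\|^2\le\Big(1+\frac1n\Big)a_{k-1}^2+(n+1)\ep^2+2\gamma+\|\Delta p^k\|_S^2.
$$
Multiply by $(1+1/n)^{-k}$, which lies in $[1/3,1]$ for $1\le k\le n$, and sum over these $k$. The terms containing $a_k$ telescope. In view of (\ref{first}) and $E_k\le\|\Delta p^k\|_S^2+2\|Mp^k-c\|^2+2\ep^2$, we arrive at
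$$
\sum_{k=1}^ne_k\le C(a^2+n\gamma+n^2\ep^2).
$$
Averaging (\ref{m2}) over $m=1,\dots,n$ gives
$$
e_n+\frac{n-1}2E_n\le C\Big(\frac1n\sum_{m=1}^ne_m+n\ep^2\Big).
$$
Since $E_n\le e_n$, the last two estimates imply (\ref{last}).
\end{proof}

The constant in (\ref{last}) does not depend on $u^0$, so the theorem can also be applied from any later iterate onward. The next lemma shows that the method itself produces good choices for $\zeta$.

\begin{lemma}\label{lem:gap}
For all $k\ge1$ there holds $\gamma(\zeta^k)\le C(e_k+\ep^2)$.
\end{lemma}

\begin{proof}
Let $p\in\dom H$. We have $D_k-D_{\xi^k}(p,p^k)=H_*-H(p)+\l\xi^k,p-p^\dag\r$. By (\ref{opt}) this can be written as
$$
H_*-H(p)-\l\zeta^k,Mp-c\r=W_k+\l N\Delta p^k,p-p^k\r-D_{\xi^k}(p,p^k).
$$
From $\|Mp-c\|^2\ge\frac12\|M(p-p^k)\|^2-\|Mp^k-c\|^2$ and (\ref{sc1}) it follows that
$$
D_{\xi^k}(p,p^k)+\tfrac18\|Mp-c\|^2\ge\tfrac\sigma8\|p-p^k\|^2-\tfrac18\|Mp^k-c\|^2.
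$$
Taking the supremum over $p$ we obtain
$$
\gamma(\zeta^k)\le W_k+\tfrac18\|Mp^k-c\|^2+\tfrac2\sigma\|N\Delta p^k\|^2,
$$
and (\ref{WD}) completes the proof.
\end{proof}

Now let $\ep>0$ and $\tau>1$. We define the stopping index and the best balance by
\begin{align}\label{dp}
k_\ep:=\min\{k\ge1:\ E_k\le\tau^2\ep^2\},\qquad \omega(\ep):=\min_{k\ge1}\{\hat e_k+k\ep^2\}.
\end{align}

\begin{theorem}\label{thm:or}
For all $m\ge1$ and $n\ge2m$ there hold
\begin{align}\label{cmp}
e_n\le C(\hat e_m+n\ep^2)\quad\mbox{and}\quad\hat e_n\le C(e_m+n\ep^2).
\end{align}
Moreover, $k_\ep$ is finite and
\begin{align}\label{or}
C^{-1}\omega(\ep)\le e_{k_\ep}+k_\ep\ep^2\le C\omega(\ep).
\end{align}
\end{theorem}

\begin{proof}
Regard $u^m$ as an initial guess and apply Theorem \ref{thm:last} with $n-m$ steps and $\zeta=\hat\zeta^m$. By Lemma \ref{lem:gap}, $\gamma(\zeta)\le C(\hat e_m+\ep^2)$. By (\ref{stab}) and (\ref{norm}),
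$$
\|u^m-(p^\dag,\zeta)\|_G^2\le2\|u^m-\hat u^m\|_G^2+2\|\hat p^m-p^\dag\|_S^2\le C(m^2\ep^2+\hat e_m).
$$
Since $n-m\ge m$, the first inequality in (\ref{cmp}) follows. The argument used only (\ref{stab}) and the fact that both iterations have data within distance $\ep$ of $c$. Exchanging their roles gives the second inequality.

Suppose that $1\le m\le n$ and $E_k>\tau^2\ep^2$ for all $k\le n$. Then $E_k-\ep E_k^{1/2}\ge\tau(\tau-1)\ep^2$ for these $k$, and (\ref{m1}) gives
$$
(n-m)\ep^2\le C(e_m+\ep^2).
$$
Taking $m=1$ shows that $k_\ep$ is finite. Taking $n=k_\ep-1$ shows that
\begin{align}\label{index}
k_\ep\ep^2\le C(e_m+m\ep^2)
\end{align}
for $m<k_\ep$. For $m\ge k_\ep$ this inequality is trivial.

If $m\le k_\ep$, then (\ref{m2}) and (\ref{index}) give $e_{k_\ep}\le C(e_m+m\ep^2)$. If $m>k_\ep$, the same bound follows from (\ref{m3}), applied to the pair $k_\ep<m$, because $E_{k_\ep}\le\tau^2\ep^2$. Thus
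$$
e_{k_\ep}+k_\ep\ep^2\le C(e_m+m\ep^2)\quad\mbox{for all }m\ge1.
$$
For $m=2j$ the right hand side is at most $C(\hat e_j+j\ep^2)$ by (\ref{cmp}). Minimizing over $j$ gives the upper bound in (\ref{or}). For the lower bound, (\ref{cmp}) gives
$$
\omega(\ep)\le\hat e_{2k_\ep}+2k_\ep\ep^2\le C(e_{k_\ep}+k_\ep\ep^2). \qedhere
$$
\end{proof}

Theorem \ref{thm:or} reduces the study of rates to the case of exact data. We first treat problems with a KKT point. Part (ii) below uses the iteration based error bound of \cite{Jin2023}, which extends a condition from \cite{LYZZ2018}.

\begin{corollary}\label{cor:kkt}
Assume that (\ref{prob}) has a KKT point.
\begin{enumerate}[leftmargin=0.8cm]
\item[\emph{(i)}] There hold $\hat e_k=o(1/k)$ as $k\to\infty$ and $\omega(\ep)=o(\ep)$ as $\ep\to0$.
\item[\emph{(ii)}] Let $d_k$ be the infimum of $\|\hat u^k-\bar u\|_G$ over all KKT points $\bar u$ of (\ref{prob}). If $d_k\le\kappa\hat E_k^{\alpha/2}$ for all $k\ge1$, with some $\kappa>0$ and $0<\alpha<1$, then
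$$
\hat e_k=O\big(k^{-\frac{1+\alpha}{1-\alpha}}\big)\quad\mbox{and}\quad\omega(\ep)=O(\ep^{1+\alpha}).
$$
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Theorem \ref{thm:last} with $\ep=0$ and $\gamma(\zeta)=0$ shows that $\sum_k\hat e_k<\infty$. By (\ref{m2}), $n\hat e_n\le C\sum_{n/2\le m\le n}\hat e_m\to0$. For any $\theta>0$, the choice $k=\lceil\theta/\ep\rceil$ in (\ref{dp}) then gives $\limsup_{\ep\to0}\omega(\ep)/\ep\le\theta$.

(ii) Every KKT point of (\ref{prob}) has the primal part $p^\dag$. Theorem \ref{thm:last}, applied from $\hat u^k$ onward, therefore gives $\hat e_{2k}+k\hat E_{2k}\le Cd_k^2/k$. Hence $d_{2k}\le C'(d_k/k)^\alpha$. The numbers $t_k:=k^{\alpha/(1-\alpha)}d_k$ thus satisfy $t_{2k}\le C't_k^\alpha$, so they are bounded along the powers of $2$. By (\ref{fejer}), $\{d_k\}$ is non-increasing, and we conclude that $d_k=O(k^{-\alpha/(1-\alpha)})$. This gives the bound on $\hat e_k$ for even $k$, and (\ref{m2}) gives it for odd $k$. The bound on $\omega$ follows by taking $k\sim\ep^{\alpha-1}$.
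\end{proof}

We next allow problems without a KKT point. In Section \ref{sect3} only one component of $c$ is noisy, so we let the perturbations range over a closed subspace $\Z_0\subset\Z$. Let $\Pi$ be the orthogonal projection onto $\Z_0$, and put
$$
\B_s:=\{d\in\Z_0:\|d\|\le s\},\qquad\varphi(s):=\sup\{H_*-H(p):\ Mp-c\in\B_s\}.
$$
The function $\varphi$ is nonnegative and non-decreasing.

\begin{assumption}\label{ass2}
There are $\theta>0$ and a bounded set $\Omega\subset\V\times\W$, on which $H$ is bounded above, such that every $d\in\Z_0^\perp$ with $\|d\|\le\theta$ equals $(I-\Pi)(Mp-c)$ for some $p\in\Omega$.
\end{assumption}

For $\Z_0=\Z$ this assumption always holds, with $\Omega=\{p^\dag\}$.

\begin{lemma}\label{lem:res}
Let Assumption \ref{ass2} hold. For each $0<s\le1$, the number $\varphi(s)$ is finite and there is a pair $(p_s,\zeta_s)$ such that $Mp_s-c\in\B_s$, $-M^*\zeta_s\in\p H(p_s)$ and
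$$
\gamma(\zeta_s)\le\varphi(s),\qquad\|p_s\|+\|\zeta_s\|\le C'\Big(1+\frac{\varphi(s)}s\Big),
$$
with $C'$ independent of $s$. Moreover, $\varphi(s)\to0$ as $s\to0$.
\end{lemma}

\begin{proof}
By strong convexity, the set $\{p:H(p)\le H_*,\ \|Mp-c\|\le1\}$ is bounded. Hence $H$ has a minimizer $p_s$ subject to $Mp-c\in\B_s$, these minimizers are uniformly bounded, and $\varphi(s)=H_*-H(p_s)$. Every weak cluster point of $p_s$ as $s\to0$ satisfies $Mp=c$. The weak lower semi-continuity of $H$ thus gives $\varphi(s)\to0$.

We use the following rule \cite[Theorem 16.47]{BC2017}: if $F$ is proper, convex and lower semi-continuous, and $0$ is an interior point of $M(\dom H)-\dom F$, then $\p(H+F\circ M)=\p H+M^*\circ\p F\circ M$. To check the hypothesis for $F=\iota_{c+\B_s}$, let $0<\|d\|\le\theta$ and $t:=\|d\|/\theta$. Choose $p'\in\Omega$ with $(I-\Pi)(Mp'-c)=(I-\Pi)d/t$. Then $p:=p^\dag+t(p'-p^\dag)\in\dom H$, and
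$$
Mp-c-d=t\Pi(Mp'-c)-\Pi d
$$
belongs to $\B_s$ whenever $\|d\|$ is small enough.

The rule provides $\zeta_s\in\p F(Mp_s)$ with $-M^*\zeta_s\in\p H(p_s)$. The first inclusion implies $\l\zeta_s,Mp_s-c\r=s\|\Pi\zeta_s\|$. The second then gives
\begin{align}\label{dual}
H_*-H(p)-\l\zeta_s,Mp-c\r\le\varphi(s)-s\|\Pi\zeta_s\|\quad\mbox{for all }p.
\end{align}
In particular $\gamma(\zeta_s)\le\varphi(s)$, and $p=p^\dag$ gives $\|\Pi\zeta_s\|\le\varphi(s)/s$. If $(I-\Pi)\zeta_s\ne0$, choose $p\in\Omega$ such that $(I-\Pi)(Mp-c)$ has norm $\theta$ and the direction of $-(I-\Pi)\zeta_s$. Then (\ref{dual}) yields
$$
\theta\|(I-\Pi)\zeta_s\|\le\varphi(s)+C'(1+\|\Pi\zeta_s\|),
$$
which completes the bound on $\zeta_s$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let Assumption \ref{ass2} hold. Then for all $0<s\le1$ and $k\ge1$,
\begin{align}\label{vrate}
e_k\le C'\Big(\varphi(s)+\frac{(s+\varphi(s))^2}{ks^2}+k\ep^2\Big).
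\end{align}
In particular, $\omega(\ep)=O(\varphi(\ep)+\ep)$ tends to $0$ as $\ep\to0$. Furthermore, for $0<q<1$ the following statements are equivalent, the suprema being taken over $c^\ep\in c+\B_\ep$:
\begin{enumerate}[leftmargin=0.8cm]
\item[\emph{(a)}] $\varphi(s)=O(s^q)$ as $s\to0$;
\item[\emph{(b)}] $\hat e_k=O(k^{-q/(2-q)})$ as $k\to\infty$;
\item[\emph{(c)}] $\sup e_{k_\ep}=O(\ep^q)$ as $\ep\to0$;
\item[\emph{(d)}] $\sup\inf_{k\ge1}e_k=O(\ep^q)$ as $\ep\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Estimate (\ref{vrate}) follows from Theorem \ref{thm:last} with $\zeta=\zeta_s$ and Lemma \ref{lem:res}. For exact data it holds without the last term. Taking $s=\ep$ and $k=\lceil(\varphi(\ep)+\ep)/\ep^2\rceil$ gives the bound on $\omega$. Taking $s=k^{-1/(2-q)}$ shows that (a) implies (b). If (b) holds, the choice $k\sim\ep^{q-2}$ gives $\omega(\ep)=O(\ep^q)$, and (c) follows from Theorem \ref{thm:or}. Clearly (c) implies (d).

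Assume (d). Let $0<s\le s_0$, with $s_0\le1$ sufficiently small, and run (\ref{alg}) with the data $Mp_s\in c+\B_s$. Since $(p_s,\zeta_s)$ is a KKT point for these data, (\ref{fejer}) and Lemma \ref{lem:res} give
$$
\|\zeta^k\|\le\|\zeta_s\|+\|u^0-(p_s,\zeta_s)\|_G\le C'\Big(1+\frac{\varphi(s)}s\Big)\quad\mbox{for all }k.
$$
By (d) there is an index $k$ with $e_k\le C's^q$. For this index Lemma \ref{lem:gap} gives $\gamma(\zeta^k)\le C's^q$. From (\ref{gap}) we obtain, for every $0<\vartheta<1$,
$$
\varphi(\vartheta s)\le\gamma(\zeta^k)+\vartheta s\|\zeta^k\|+\tfrac18s^2\le C_1\big(s^q+\vartheta\varphi(s)\big),
$$
where $C_1$ is independent of $s$ and $\vartheta$. Because $q<1$, we can fix $\vartheta$ such that $C_1\vartheta^{1-q}\le1/2$. The numbers $t_j:=\varphi(\vartheta^js_0)/(\vartheta^js_0)^q$ then satisfy $t_{j+1}\le C_1\vartheta^{-q}+t_j/2$ and are therefore bounded. Since $\varphi$ is non-decreasing, (a) follows.
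\end{proof}

\section{\bf Proximal ADMM for linear inverse problems}\label{sect3}

We now return to the method (\ref{padmm}), with an arbitrary initial guess that does not depend on the data. Our standing hypotheses are those of \cite[Section 3]{Jin2023}.

\begin{assumption}\label{ass3}
\begin{enumerate}[leftmargin=0.9cm]
\item[(i)] $A:\X\to\H$ is bounded and linear, $Q\succeq0$ is bounded and self-adjoint, and $\C$ is closed and convex.
\item[(ii)] $L$ is linear, closed and densely defined, and for some $c_0>0$ one has $\|Ax\|^2+\|Lx\|^2\ge c_0\|x\|^2$ on $\dom(L)$.
\item[(iii)] $f$ is proper, lower semi-continuous and strongly convex with modulus $\sigma_f>0$.
\item[(iv)] There is $x\in\C\cap\dom(L)$ with $Ax=b$ and $f(Lx)<\infty$.
\end{enumerate}
\end{assumption}

For $k\ge1$ we put $e_k:=D_k+E_k$, where
\begin{align}\label{DE}
\begin{split}
D_k&:=f(Lx^\dag)-f(y^k)-\l\mu^k,Lx^\dag-y^k\r+\l\nu^k,x^k-x^\dag\r,\\
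E_k&:=\rho_1\|Az^k-b^\d\|^2+\rho_2\|Lz^k-y^k\|^2+\rho_3\|z^k-x^k\|^2\\
&\quad\ +\|\Delta z^k\|_Q^2+\rho_2\|\Delta y^k\|^2+\rho_3\|\Delta x^k\|^2.
\end{split}
\end{align}
As before, $\hat e_k$ refers to exact data. The error in norm is
$$
\err_k:=\big(\|x^k-x^\dag\|^2+\|y^k-Lx^\dag\|^2+\|z^k-x^\dag\|^2+\|Lz^k-Lx^\dag\|^2\big)^{1/2}.
$$
In this section $C$ depends only on $\sigma_f$, $c_0$, $\rho_1$, $\rho_2$, $\rho_3$, upper bounds for $\|A\|$ and $\|Q\|$, and $\tau$ where it occurs. The first theorem answers the question raised in \cite{Jin2023}.

\begin{theorem}\label{thm:A}
Let Assumption \ref{ass3} and the source condition (\ref{sc}) hold, and put
\begin{align*}
R^2&:=\rho_1^{-1}\|\la^0-\la^\dag\|^2+\rho_2^{-1}\|\mu^0-\mu^\dag\|^2+\rho_3^{-1}\|\nu^0-\nu^\dag\|^2\\
&\quad\ +\|z^0-x^\dag\|_Q^2+\rho_2\|y^0-Lx^\dag\|^2+\rho_3\|x^0-x^\dag\|^2.
\end{align*}
Then for all $k\ge1$ and $\d\ge0$,
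$$
\err_k^2+D_k+k\|Az^k-b\|^2\le C\Big(\frac{R^2}k+k\d^2\Big).
$$
In particular, if $k\sim\d^{-1}$, then as $\d\to0$,
$$
\|x^k-x^\dag\|=O(\d^{1/2}),\quad\|y^k-Lx^\dag\|=O(\d^{1/2}),\quad\|z^k-x^\dag\|=O(\d^{1/2}).
$$
\end{theorem}

The residual $E_k$ can be computed from the iterates. For $\d>0$ and $\tau>1$ we consider the discrepancy principle
\begin{align}\label{DP}
k_\d:=\min\{k\ge1:\ E_k\le\rho_1\tau^2\d^2\}.
\end{align}
Rules of this kind, which monitor the splitting residuals together with the data misfit, go back to \cite{JJLW2016,JJLW2017}.

\begin{theorem}\label{thm:B}
Let Assumption \ref{ass3} hold. Then $k_\d$ is finite, the two-sided estimate (\ref{intro:or}) holds, and
\begin{align}\label{errB}
\err_{k_\d}^2\le C\min_{k\ge1}\{\hat e_k+k\d^2\}\to0\quad\mbox{as }\d\to0.
\end{align}
Moreover, the following hold uniformly over all data with $\|b^\d-b\|\le\d$.
\begin{enumerate}[leftmargin=0.8cm]
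\item[\emph{(i)}] Under the source condition (\ref{sc}), $\err_{k_\d}=o(\d^{1/2})$ and $k_\d=o(\d^{-1})$.
\item[\emph{(ii)}] If $\hat e_k=O(k^{-\beta})$ for some $\beta>0$, then
$$
\err_{k_\d}=O(\d^{\beta/(\beta+1)})\quad\mbox{and}\quad k_\d=O(\d^{-2/(\beta+1)}).
$$
\end{enumerate}
\end{theorem}

For the last theorem we need a constraint qualification:
\begin{align}\label{cq}
\begin{split}
&\mbox{$f$ is finite and continuous at $L\tilde x$ for some $\tilde x\in\C\cap\dom(L)$,}\\
&\mbox{and either $L$ is bounded or $\tilde x$ is an interior point of $\C$.}
\end{split}
\end{align}
This condition involves neither $A$ nor $x^\dag$.

\begin{theorem}\label{thm:C}
Let Assumption \ref{ass3} and (\ref{cq}) hold. Let $\psi:[0,\infty)\to[0,\infty)$ be concave and strictly increasing with $\psi(0)=0$. If
\begin{align}\label{vsc}
f(Lx^\dag)-f(Lx)\le\psi(\|Ax-b\|)\quad\mbox{for all }x\in\C\cap\dom(L),
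\end{align}
then $\err_k^2+e_k=O(\psi(\d))$ as $\d\to0$, both for $k=k_\d$ and for $k\sim\psi(\d)/\d^2$. For $0<q<1$ the following statements are equivalent, the suprema being taken over $\|b^\d-b\|\le\d$:
\begin{enumerate}[leftmargin=0.8cm]
\item[\emph{(a)}] (\ref{vsc}) holds with $\psi(t)=\kappa t^q$ for some $\kappa>0$;
\item[\emph{(b)}] $\hat e_k=O(k^{-q/(2-q)})$ as $k\to\infty$;
\item[\emph{(c)}] $\sup e_{k_\d}=O(\d^q)$ as $\d\to0$;
\item[\emph{(d)}] $\sup\inf_{k\ge1}e_k=O(\d^q)$ as $\d\to0$.
\end{enumerate}
\end{theorem}

To prove these theorems we write (\ref{padmm}) in the form (\ref{alg}). The possibly unbounded operator $L$ is handled through its graph, which is a closed subspace of $\X\times\Y$. Let $\V=\X\times\Y$, $\W=\Y\times\X$ and $\Z=\H\times\Y\times\X$. For $v=(z,\ell)$ and $w=(y,x)$ define
\begin{align*}
g(v)&:=\iota_{\gr(L)}(v),& h(w)&:=f(y)+\iota_\C(x),\\
Kv&:=(\sqrt{\rho_1}Az,\sqrt{\rho_2}\,\ell,\sqrt{\rho_3}\,z),& Bw&:=(0,-\sqrt{\rho_2}\,y,-\sqrt{\rho_3}\,x),\\
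P_1v&:=(Qz,0),& P_2&:=0.
\end{align*}
Put $c:=(\sqrt{\rho_1}\,b,0,0)$, $c^\ep:=(\sqrt{\rho_1}\,b^\d,0,0)$ and $\ep:=\sqrt{\rho_1}\,\d$. Then (\ref{padmm}) is exactly (\ref{alg}), with $v^0=(z^0,0)$, $v^k=(z^k,Lz^k)$ for $k\ge1$, $w^k=(y^k,x^k)$ and
$$
\zeta^k=\big(\la^k/\sqrt{\rho_1},\ \mu^k/\sqrt{\rho_2},\ \nu^k/\sqrt{\rho_3}\big).
$$

\begin{lemma}\label{lem:red}
Under Assumption \ref{ass3}, this problem satisfies Assumption \ref{ass1}, with $\sigma$ depending only on $\sigma_f$, $c_0$, $\rho_1$, $\rho_2$, $\rho_3$. Its solution is $p^\dag=(x^\dag,Lx^\dag,Lx^\dag,x^\dag)$. The quantities $D_k$ and $E_k$ of Section \ref{sect2} are given by (\ref{DE}), and $\|p^k-p^\dag\|=\err_k$.
\end{lemma}

\begin{proof}
The function $H(p)-\sigma_f\|y\|^2$ is convex, and its domain lies in the subspace $\gr(L)\times\W$. On this subspace,
$$
J(p):=\sigma_f\|y\|^2+\frac12\|Mp\|^2=\sigma_f\|y\|^2+\frac{\rho_1}2\|Az\|^2+\frac{\rho_2}2\|Lz-y\|^2+\frac{\rho_3}2\|z-x\|^2.
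$$
A multiple of $J(p)$ bounds $\|y\|^2$ and hence $\|Lz\|^2$. By Assumption \ref{ass3}(ii) the same is true for $\|z\|^2$, and then for $\|x\|^2$. Thus $J(p)-\sigma\|p\|^2$ is a nonnegative quadratic form on the subspace for some $\sigma>0$, which proves the strong convexity of $H+\frac12\|M\cdot\|^2$.

A point $p\in\dom H$ satisfies $Mp=c$ precisely when $z=x$, $y=Lx$ and $Ax=b$. This gives feasibility and the formula for $p^\dag$. In (\ref{opt}), the component $\xi_1^k\in\p g(v^k)$ is orthogonal to $\gr(L)$, and $\xi_2^k=-B^*\zeta^k=(\mu^k,\nu^k)$. This gives the formula for $D_k$. The remaining assertions follow directly from the definitions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Let $\zeta^\dag:=(\la^\dag/\sqrt{\rho_1},\mu^\dag/\sqrt{\rho_2},\nu^\dag/\sqrt{\rho_3})$. By (\ref{sc}), the vector $K^*\zeta^\dag=(A^*\la^\dag+\nu^\dag,\mu^\dag)$ is orthogonal to $\gr(L)$, and $-B^*\zeta^\dag=(\mu^\dag,\nu^\dag)\in\p h(Lx^\dag,x^\dag)$. Hence $(p^\dag,\zeta^\dag)$ is a KKT point and $\gamma(\zeta^\dag)=0$. Since $\|u^0-(p^\dag,\zeta^\dag)\|_G=R$, Theorem \ref{thm:last} gives
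$$
e_k+kE_k\le C\big(R^2/k+k\d^2\big).
$$
It remains to use (\ref{norm}) and $\|Az^k-b\|^2\le2E_k/\rho_1+2\d^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
The index (\ref{DP}) is the index $k_\ep$ of (\ref{dp}), and $\omega(\ep)$ is comparable to $\min_k\{\hat e_k+k\d^2\}$ with constants depending only on $\rho_1$. Theorem \ref{thm:or} thus gives the finiteness of $k_\d$ and (\ref{intro:or}), and (\ref{norm}) gives the inequality in (\ref{errB}). The minimum tends to zero by Theorem \ref{thm:conv} with $\Z_0=\Z$. Under (\ref{sc}) there is a KKT point, so (i) follows from Corollary \ref{cor:kkt}(i). For (ii), take $k\sim\d^{-2/(\beta+1)}$ in the minimum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}]
Take $\Z_0=\H\times\{0\}\times\{0\}$. The data $c^\ep\in c+\B_\ep$ then correspond exactly to the data $b^\d$ with $\|b^\d-b\|\le\d$.

To verify Assumption \ref{ass2}, we must solve $Lz-y=d_2$ and $z-x=d_3$ for all small $(d_2,d_3)\in\Y\times\X$, with $x\in\C$ and with $(z,Lz,y,x)$ and $f(y)$ bounded. If $L$ is bounded, then $\dom(L)=\X$ and we take $x=\tilde x$, $z=\tilde x+d_3$, $y=Lz-d_2$. If $\tilde x$ is an interior point of $\C$, we take $z=\tilde x$, $x=\tilde x-d_3$, $y=L\tilde x-d_2$. In both cases $y$ is close to $L\tilde x$, so $f(y)$ is bounded by continuity.

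With this choice of $\Z_0$,
$$
\varphi(\sqrt{\rho_1}\,t)=\sup\{f(Lx^\dag)-f(Lx):\ x\in\C\cap\dom(L),\ \|Ax-b\|\le t\}.
$$
Hence (\ref{vsc}) gives $\varphi(\ep)\le\psi(\d)$. By concavity, $\d\le\psi(\d)/\psi(1)$ for $\d\le1$. The two rates now follow from Theorem \ref{thm:conv} with $s=\ep$, Theorem \ref{thm:or} and (\ref{norm}). Finally, $f$ is bounded below by strong convexity, so $\varphi$ is bounded. Statement (a) is therefore equivalent to $\varphi(s)=O(s^q)$ as $s\to0$, and the equivalence follows from Theorem \ref{thm:conv}.
\end{proof}

\begin{remark}
All the upper bounds above hold for the error in norm. The lower bound in (\ref{intro:or}) and the implication from (d) to (a) concern $e_k$, and we do not claim them for the norm alone. Without (\ref{cq}), Theorem \ref{thm:conv} still applies with $\Z_0=\Z$, and gives rates in terms of the function $\varphi$ of the split problem. If (\ref{sc}) and the error bound in Corollary \ref{cor:kkt}(ii) hold, then $\err_{k_\d}=O(\d^{(1+\alpha)/2})$.
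\end{remark}

\begin{remark}
The numerical experiment in \cite{Jin2023} uses a simplified scheme for $L=I$, in which $y$ is omitted and $f$ is placed in the $z$-subproblem. That scheme is (\ref{alg}) with $v=z$, $w=x$, $g=f$, $h=\iota_\C$, $P_1=Q$, $P_2=0$ and
$$
Kz=(\sqrt{\rho_1}Az,\sqrt{\rho_2}\,z),\qquad Bx=(0,-\sqrt{\rho_2}\,x),\qquad c=(\sqrt{\rho_1}\,b,0).
$$
Assumption \ref{ass1} holds because $f(z)+\frac{\rho_2}2\|z-x\|^2$ is strongly convex in $(z,x)$, and (\ref{sc}) gives a KKT point with multiplier $(\la^\dag/\sqrt{\rho_1},\nu^\dag/\sqrt{\rho_2})$. Theorem \ref{thm:last} and (\ref{norm}) therefore prove the rate $O(\d^{1/2})$ observed in that experiment.
\end{remark}

We end with an example which shows that the method does not saturate and that Theorems \ref{thm:A}--\ref{thm:C} are sharp.

\begin{example}
Let $L=I$, $\C=\X$, $f=\frac12\|\cdot\|^2$, and take the zero initial guess. Let $A\phi_n=s_n\chi_n$, where $\{\phi_n\}$ is an orthonormal basis of $\X$, $\{\chi_n\}$ is orthonormal in $\H$, and $0<s_n\to0$. Let $Q=0$, or $Q=tI-\rho_1A^*A$ with $t\ge\rho_1\|A\|^2$. Then (\ref{padmm}) decouples into scalar iterations of the same form, one for each coefficient $x_n^\dag:=\l x^\dag,\phi_n\r$, and $\hat e_k$ is the sum of the scalar errors. The constants $C$ are uniform in $n$.

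(a) \emph{The rate $o(\d^{1/2})$ cannot be improved by any stopping rule.} Let $\eta$ be a positive function with $\eta(\d)\to0$ as $\d\to0$. Choose $n_1<n_2<\cdots$ such that $\d_j:=s_{n_j}^2/j$ satisfies $\eta(\d_j)\le1/j$, and let
$$
x^\dag:=\sum_jj^{-1}s_{n_j}\phi_{n_j}\in\Ran(A^*),\qquad b^{\d_j}:=Ax^\dag-\d_j\chi_{n_j}.
$$
Then (\ref{sc}) holds. The coefficient of $b^{\d_j}$ with index $n_j$ vanishes, and so does that of every iterate. Hence, for all $k$,
$$
\|x^k-x^\dag\|\ge s_{n_j}/j=(\d_j/j)^{1/2}\ge j^{1/2}\,\eta(\d_j)\,\d_j^{1/2}.
$$
Thus no stopping rule achieves $O(\eta(\d)\d^{1/2})$ for this solution.

(b) \emph{There is no saturation.} Consider the scalar iteration with index $n$ and exact data, and denote its error quantities by $D_{k,n}$, $E_{k,n}$ and $e_{k,n}$. Here $\nu^k=0$, $x^k=z^k$ and $D_{k,n}=\frac12|y^k-x_n^\dag|^2$. Both $z^1$ and $y^1$ lie between $0$ and $x_n^\dag$, so $e_{1,n}\le C|x_n^\dag|^2$. From
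$$
s_n|y^k-x_n^\dag|\le s_n|y^k-z^k|+|s_nz^k-s_nx_n^\dag|
$$
we obtain $s_n^2e_{k,n}\le CE_{k,n}$. Estimate (\ref{m2}) therefore gives
$$
\big(1+(k-m)s_n^2\big)e_{k,n}\le Ce_{m,n},\qquad1\le m\le k.
$$
Given $\beta>0$, apply this inequality on $\lceil\beta\rceil$ consecutive intervals between $1$ and $k$ whose lengths differ by at most one. Since $s_n\le\|A\|$, summation over $n$ yields
\begin{align}\label{spec}
\hat e_k\le C_\beta\sum_n(1+ks_n^2)^{-\beta}|x_n^\dag|^2.
\end{align}
If $x^\dag\in\Ran((A^*A)^{\beta/2})$, then $\hat e_k=O(k^{-\beta})$, and Theorem \ref{thm:B}(ii) gives $\|x^{k_\d}-x^\dag\|=O(\d^{\beta/(\beta+1)})$. For every $\beta>0$ this is the optimal order of the linear theory \cite[Chapter 3]{EHN1996}.

(c) \emph{The equivalence in Theorem \ref{thm:C} fails for $q=1$.} Let $x_n^\dag=s_n=2^{-n}$. Then (\ref{spec}) with $\beta=2$ gives $\hat e_k=O(1/k)$, so $e_{k_\d}=O(\d)$. On the other hand, (\ref{vsc}) with $\psi(t)=\kappa t$ would imply $\l x^\dag,x\r\le\kappa\|Ax\|$ for all $x$, as one sees by testing it with $x^\dag-tx$ and letting $t\downarrow0$. For $x=\sum_{n\le m}s_n^{-1}\phi_n$ this reads $m\le\kappa\sqrt m$, which is false for large $m$.
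\end{example}

\end{document}
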